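\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[boxed]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{In-Network Function Computation on Arbitrary Wireline Networks: Local Routing at Capacity, and Heavy-Traffic Delay Linear in the Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the repeated computation of Fully-Multiplexible functions, such as MAX and parity, in the wireline model of Banerjee, Gupta and Shakkottai: Poisson rounds of rate $\lambda$, exponential links and instantaneous control information. Their main wireline theorem asserts that a local algorithm attains the min-mincut $\delta^*$ on acyclic networks. We show that this algorithm, as stated, can be unstable on four nodes. We give a local algorithm that knows no rates and is stable for every $\lambda<\delta^*$ on every directed network.

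We then turn to delay. A second algorithm, which knows the rates and is steered by the aggregator, has mean delay at most $(\kappa+o(1))/(\delta^*-\lambda)$ as $\lambda\uparrow\delta^*$. Here $\kappa\le 2n-1$ is the rank of the minimum cuts and $n$ is the number of sensors. Static splitting over trees can need a constant of order $n^2$. The constant $2n-1$ is approached uniformly in the link rates, and is within a factor of two of the best possible worst-case constant. For acyclic networks the best worst-case constant is exactly $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sensor network often has to report one function of its readings rather than the readings themselves. For functions such as the maximum, two partial results can be merged into a single packet of the original size. Banerjee, Gupta and Shakkottai \cite{BGS} call these functions Fully-Multiplexible (FMux). They show that the largest sustainable refresh rate is the min-mincut $\delta^*$, the least capacity of a cut separating some sensor from the aggregator. Their main theorem for wireline networks \cite[Theorem 3]{BGS} states that random forwarding, based on local information, sustains every rate $\lambda<\delta^*$ if the network is acyclic. This leaves two questions:
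\begin{enumerate}
\item Can a \textit{local} algorithm attain $\delta^*$ when there are cycles? A single two-way link between sensors already forms one.
\item How small can the \textit{delay} be at rates close to $\delta^*$? This is listed as future work in \cite{BGS}.
\end{enumerate}

The work closest to these questions falls into four groups.
\begin{itemize}
\item For broadcast, Massouli\'e et al.\ \cite{MTGR} prove that random useful forwarding attains the min-mincut on every directed graph. A broadcast tree can grow from its root as the data moves. In aggregation the leaves must send first, so the rule does not carry over directly.
\item Sinha et al.\ \cite{SPLM} give a throughput-optimal broadcast policy based on local queue information for acyclic wireless networks. The Universal Max-Weight policy of Sinha and Modiano \cite{UMW} handles general graphs. It computes minimum-weight trees from a global vector of virtual queues, and its guarantee for the physical queues is rate stability. For function computation, Gillani et al.\ \cite{GVB} give decentralized random-walk algorithms. Their guaranteed rate depends on a spectral gap and can be far below the min-mincut.
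\item Edmonds' tree packing \cite{Edmonds} and Kelly's product form \cite{Kelly} together give mean delay $L/(\delta^*-\lambda)$ on a network with $L$ links (see Section~\ref{ssec:static}). We know of no better general heavy-traffic bound for this problem. With $n$ sensors, $L$ can be of order $n^2$.
\item Kelly and Laws \cite{KL} use Brownian models to explain how dynamic routing pools the links of a cut. Ata and Kumar \cite{AK} prove asymptotic optimality in the diffusion limit when there is a single pooled bottleneck. With several bottlenecks, Kang et al.\ \cite{KKLW} find a product form for a Brownian model of bandwidth sharing. Shah, Walton and Zhong \cite{SWZ} obtain heavy-traffic queue sizes proportional to the number of capacity constraints in single-hop switched networks. Our delay theorem is of this last kind. Here, however, the network is multihop, there are exponentially many cuts, and each link has its own service noise.
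\end{itemize}

\subsection{Main Contributions}

All results concern the wireline model of Section~\ref{sec:model}.
\begin{itemize}
\item We give a local algorithm that is stable for all $\lambda<\delta^*$ on \textit{every} directed network (Theorem~\ref{thm:local}). It keeps one pointer per packet, reads only the queues of immediate neighbors, and knows no rates. It also repairs the acyclic case: Example 2 shows that the algorithm of \cite[Theorem 3]{BGS}, as stated, can be unstable at an arbitrarily small fraction of $\delta^*$.
\item We give a second algorithm, which uses the rates and network-wide control signals, with mean delay at most $(\kappa+o(1))/(\delta^*-\lambda)$ as $\lambda\uparrow\delta^*$. Here $\kappa\le 2n-1$ is the rank of the minimum cuts. The bound with $2n-1$ has an explicit form that holds for all link rates once $1-\lambda/\delta^*$ is below an inverse polynomial in $L$ (Theorem~\ref{thm:delay}).
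\item A line of $n$ sensors with equal link rates needs delay $n/(\delta^*-\lambda)$ under every algorithm. So our worst-case heavy-traffic constant is optimal within a factor of two, and exactly optimal among acyclic networks (Corollary~\ref{cor:tight}).
\end{itemize}

Notation: Vectors are indexed by links, and $\one$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm, $|q|$ for the sum of the entries of $q\ge0$, and $v(E)=\sum_{e\in E}v_e$. Also $S+u=S\cup\{u\}$. Results in \cite{BGS} are numbered as in its arXiv version.

\section{System Model}
\label{sec:model}

\noindent\textbf{Communication Graph:} The network is a directed graph with $n$ sensors, an aggregator $a$, and $L$ links. No link leaves $a$, and every sensor has a path to $a$. A \textit{cut} is a nonempty set $S$ of sensors. Let $\partial S$ be the set of links leaving $S$, and $\chi_S$ the indicator vector of $\partial S$. An \textit{aggregation tree} consists of one outgoing link for each sensor, chosen so that all paths lead to $a$.

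\noindent\textbf{Transmission Model:} Link $e$ carries one packet at a time, without interruption. Transmission times are independent and exponential with rate $c_e>0$. We measure rates in packets, which absorbs the packet-size factor in \cite{BGS}. Equivalently, link $e$ has a Poisson clock of rate $c_e$, and a transmission ends at the next tick. The sender holds the packet until then. A link may also carry a \textit{blank}, which has no content.

Control information is instantaneous and uses no link capacity. This is assumed for local information in \cite{BGS}. Section~\ref{sec:local} needs it only between neighbors, while Section~\ref{sec:delay} uses it across the network.

\noindent\textbf{Traffic and Computation Model:} \textit{Rounds} are generated as a Poisson process of rate $\lambda$. Each round places one packet at every sensor. Packets of the same round merge when they meet at a node, which is all that we use of the FMux property. Packets are not copied, and different rounds are not combined. A round is \textit{finished} when no sensor holds a packet of it.

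\noindent\textbf{Performance Measures:} Algorithms do not see the future. Ours give rise to countable Markov chains, and \textit{stable} means positive recurrent. Let $X(t)$ be the number of unfinished rounds, starting from an empty network. The \textit{mean delay} is
\[
D=\limsup_{t\to\infty}\frac{1}{\lambda t}\int_0^t\E X(s)\,ds .
\]
For a stable algorithm this is the stationary mean of $X$ divided by $\lambda$. By Little's law it is then the mean time to finish a round. We write $D^*(\lambda)$ for the infimum of $D$ over all algorithms.

The min-mincut is $\delta^*=\min_S c(\partial S)$, and no rate above it can be sustained \cite[Lemma 1]{BGS}. The \textit{rank of the minimum cuts} is
\[
\kappa=\dim\operatorname{span}\{\chi_S: c(\partial S)=\delta^*\}.
\]

\section{Minimum Delay and Tree Packing}
\label{sec:bounds}

We first give a lower bound on delay that holds for all algorithms, and then the upper bound that follows from classical tools. The section ends with our delay theorem. Throughout, $0<\lambda<\delta^*$.

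\subsection{A lower bound on delay}

\begin{lemma}
\label{lem:lower}
Let $S_1\subset\dots\subset S_m$ be minimum cuts whose link sets $\partial S_j$ are pairwise disjoint. Then $D^*(\lambda)\ge m/(\delta^*-\lambda)$.
\end{lemma}

\begin{proof}
This is the usual comparison with queues in series. Fix a sensor in $S_1$. Let $A_0(t)$ count the rounds generated by time $t$, and let $A_j(t)$ count those whose reading from this sensor has left $S_j$ by time $t$.

For $j\ge2$, a link of $\partial S_j$ has its head outside $S_{j-1}$ and is not in $\partial S_{j-1}$, so its tail is also outside $S_{j-1}$. Hence, for every $j\ge1$, the count $A_j$ increases only at ticks of $\partial S_j$, by one at a time, and only when $A_j<A_{j-1}$. These $m$ streams of ticks are independent Poisson processes of rate $\delta^*$.

By induction over events, $A_j$ is at most the number of departures from the $j$th of $m$ work-conserving queues in series driven by the same streams. So $X\ge A_0-A_m$ is at least the population of that system, whose mean tends to $m\lambda/(\delta^*-\lambda)$.
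\end{proof}

\subsection{Static randomized policies}
\label{ssec:static}

We use the fractional form of Edmonds' theorem.

\begin{theorem}[Edmonds \cite{Edmonds}]
\label{thm:edmonds}
If $v\ge0$ and $v(\partial S)\ge1$ for every cut $S$, then $v$ dominates a convex combination of indicator vectors of aggregation trees.
\end{theorem}

A basic solution of the packing program uses at most $L$ trees.

A \textit{route} is a finite list of links. It starts with any number of \textit{blank steps}. It ends with the $n$ links of an aggregation tree, each sensor's link being listed after those of its children. A \textit{mix with load $v$} is a distribution on finitely many routes under which link $e$ occurs $v_e$ times on average. Every $v$ as in Theorem~\ref{thm:edmonds} is the load of a mix: draw a tree from the convex combination, and make up the difference on each link with a bounded random number of blank steps.

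A \textit{job} performs the steps of its route one after another, waiting in a first-come-first-served queue at each link. On a blank step the link carries a blank. On a tree step it carries the packet of the job's round. The last step enters $a$ and finishes the round.

Suppose each round becomes a job whose route is drawn independently from a mix with load $c/\delta^*$. This is a Kelly network \cite[Section 3.1]{Kelly} in which each of the $L$ links has utilization $\lambda/\delta^*$. Therefore
\begin{equation}
\label{eq:static}
D^*(\lambda)\le \frac{L}{\delta^*-\lambda}.
\end{equation}
If trees are drawn without feedback, better scheduling cannot in general improve the order of this bound.

\medskip
\noindent\textit{Example 1:} Take two groups of $w=n/2$ sensors. Within the first group, every ordered pair is joined by a link of rate $2$. Each sensor of the first group has a slow link, of rate $1/w^2$, to each sensor of the second. Each sensor of the second group has a link of rate $2$ to $a$. The first group is the only minimum cut, so $\delta^*=1$ and $\kappa=1$.

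Suppose trees are drawn independently from a fixed distribution, and charge each round to one slow link of its tree. Each slow link receives a Poisson stream of rounds, and those that have not yet crossed it dominate an $M/M/1$ queue. By convexity an even split is best, so $D\ge w^2/(1-\lambda)=n^2/(4(\delta^*-\lambda))$.
\medskip

With feedback, the number of links can be replaced by the rank of the minimum cuts.

\begin{theorem}
\label{thm:delay}
The following hold for every network.
\begin{enumerate}
\item[(a)] $\displaystyle\limsup_{\lambda\uparrow\delta^*}\,(\delta^*-\lambda)D^*(\lambda)\le\kappa\le2n-1$.
\item[(b)] If $0<\eta\le1/10$ and $0<1-\lambda/\delta^*\le\eta^6/(16L^8)$, then, whatever the link rates,
\[
D^*(\lambda)\le(1+8\eta)\,\frac{2n-1}{\delta^*-\lambda}.
\]
\end{enumerate}
Both bounds are attained by stable algorithms that know $\lambda$ and $c$ and use at most $2L^2$ aggregation trees.
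\end{theorem}

The proof is in Section~\ref{sec:delay}. Together with Lemma~\ref{lem:lower}, the theorem gives the following.

\begin{corollary}
\label{cor:tight}
Let $H=\limsup_{\lambda\uparrow\delta^*}(\delta^*-\lambda)D^*(\lambda)$. The supremum of $H$ over networks with $n$ sensors lies between $n$ and $2n-1$. Over acyclic networks it equals $n$. On any fixed graph, $H=1$ for Lebesgue-almost every vector of link rates.
\end{corollary}

\begin{proof}
A line with equal rates satisfies Lemma~\ref{lem:lower} with $m=n$. In an acyclic network, a minimum cut $S$ contains a sensor $u$ with no link into $S$. Then $\partial\{u\}\subseteq\partial S$, and minimality forces equality, so $\kappa\le n$. Finally, for almost every $c$, distinct sets of links have distinct capacities. In that case $\kappa=1$, and Lemma~\ref{lem:lower} applies with $m=1$.
\end{proof}

The last statement is a steady-state counterpart of the single-bottleneck optimality in \cite{AK}.

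\section{Local Routing in Arbitrary Wired Networks}
\label{sec:local}

In \cite[Algorithm 1]{BGS}, an idle link $(u,v)$ sends a uniformly chosen useful packet. A packet at $u$ is useful if $v$ holds the same round (the aggregator always does), and every in-neighbor of $u$ that holds the round has another out-neighbor that holds it. This lets a node release a round while leaving its in-neighbor with only a very slow way out.

\medskip
\noindent\textit{Example 2:} Fix $0<\lambda\le1/4$. Take sensors $w,v_1,v_2$, with links $(w,v_1)$, $(v_1,a)$, $(v_2,a)$ of rate $1$ and a link $(w,v_2)$ of rate less than $\lambda^2/250$. The network is acyclic and $\delta^*=1$. Suppose the rule above is stable.

Node $v_1$ sends at most two packets per round, so $(v_1,a)$ is idle with probability at least $1/2$. When it is idle, no packet is useful for it. From such a state, consider four consecutive events: the arrivals of two rounds $r$ and $r'$, followed by two completions on $(v_1,a)$. These completions remove $r$ and then $r'$ from $v_1$. Link $(w,v_1)$ is busy from the first arrival onwards, so it has not selected $r'$, and $r'$ is never useful for it again. The packet of $r'$ at $w$ can therefore leave only through $(w,v_2)$.

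The total event rate is at most $5$. So such rounds $r'$ occur at rate at least $\frac12\cdot\lambda\cdot\frac{\lambda}{5}\cdot\frac1{25}=\lambda^2/250$. This exceeds the rate of $(w,v_2)$, a contradiction.\footnote{The proof of \cite[Lemma 4]{BGS} uses the identity $x_{\nsubseteq S}=x_{\nsubseteq S+u}+x_{S+u}$. It omits the footprints that contain $u$ and are proper subsets of $S+u$.}
\medskip

Our remedy is to settle where a packet will go before it moves. Each packet at a sensor has a \textit{pointer}, initially empty, which is set once to an out-neighbor. We use three terms.
\begin{enumerate}
\item A sensor is \textit{attached} in round $r$ once its pointer for $r$ has been set. The aggregator is always attached.
\item Round $r$ is \textit{open} on link $(u,v)$ if $v$ is attached in $r$ and $u$ is not.
\item The round-$r$ packet at $u$ is \textit{ready} if its pointer is set, and every in-neighbor of $u$ either holds no packet of $r$ or holds one that points to a node other than $u$.
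\end{enumerate}
Links transmit at all times, beginning with blanks.

\begin{algorithm}[H]
\SetAlgoLined
\KwIn{A link $(u,v)$ that has just completed a transmission.}
\KwSty{Step 1:} If it carried a packet, merge that packet into its round at $v$.\\
\KwSty{Step 2:} If some round is open on $(u,v)$, choose one uniformly at random and point its packet at $u$ to $v$.\\
\KwSty{Step 3:} Among the ready packets at $u$ that point to $v$, send the one of the newest round. If there is none, send a blank.
\caption{Random attachment followed by aggregation.}
\label{alg:local}
\end{algorithm}

A sensor points only to a node that was attached earlier, so the pointers of a round form an aggregation tree. A packet at a sensor $v$ is not ready while an in-neighbor is unattached or still has a packet to send to $v$. Thus every sensor sends exactly once per round, after all its children. It also follows that the rounds open on $(u,v)$ can be read from the current queues of $u$ and $v$.

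\begin{theorem}
\label{thm:local}
On every directed network, Algorithm~\ref{alg:local} is stable for every $\lambda<\delta^*$.
\end{theorem}

The proof, given in Appendix A, has three stages.
\begin{enumerate}
\item Step 2 is the broadcast rule of Massouli\'e et al.\ \cite{MTGR}, run on the reversed graph. It does not depend on the movement of data, and it is stable.
\item For a positive fraction of the time, therefore, no round is open anywhere. So each link sets pointers at a rate strictly below its capacity, with no parameter to tune.
\item This margin lets the data follow the pointers, one level of the tree after another.
\end{enumerate}

\section{Delay Control with Aggregation-Tree Routing}
\label{sec:delay}

Under static routing, each link builds a long queue to absorb its own service noise. We look for directions in which load can be shifted both ways without lowering the min-mincut. Feedback can cancel the noise in those directions, and only the remaining ones then contribute to the leading term of the delay.

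\subsection{Preliminaries: Directions of Free Movement}

Let $1\le k\le L$ and $0<\sigma\le1$. A \textit{$(k,\sigma)$-frame} is a list of $d=L-k$ pairwise orthogonal vectors $\xi_1,\dots,\xi_d$ of norm $\sigma$ such that, for each $i$ and both signs,
\begin{equation}
\label{eq:frame}
\sum_{e\in\partial S}c_e(1\pm\xi_{i,e})\ge\delta^*\qquad\text{for every cut }S.
\end{equation}
To construct frames we need a standard uncrossing fact (see \cite{LRS}), whose proof we recall.

\begin{lemma}
\label{lem:rank}
Let $v$ be strictly positive, with $v(\partial S)\ge\delta^*$ for all cuts $S$. Then the vectors $\chi_S$ with $v(\partial S)=\delta^*$ span a space of dimension at most $2n-1$. In particular $\kappa\le2n-1$.
\end{lemma}

\begin{proof}
Call $S$ tight if $v(\partial S)=\delta^*$. Two sets cross if they meet and neither contains the other. For crossing tight sets $S$ and $T$,
\[
\chi_S+\chi_T=\chi_{S\cap T}+\chi_{S\cup T}+\chi',
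\]
where $\chi'$ indicates the links between $S\setminus T$ and $T\setminus S$. Taking the inner product with $v$ shows that $S\cap T$ and $S\cup T$ are tight and that $\chi'=0$.

Let $\mathcal F$ be a maximal family of pairwise non-crossing tight sets. It is laminar, so it has at most $2n-1$ members. Suppose some tight $S$ has $\chi_S$ outside the span of their vectors, and choose such an $S$ crossing the fewest members. By maximality, $S$ crosses some $T\in\mathcal F$. Every member that crosses $S\cap T$ or $S\cup T$ also crosses $S$, while $T$ crosses neither. So $\chi_{S\cap T}$ and $\chi_{S\cup T}$ lie in the span. Then so does $\chi_S$, a contradiction.
\end{proof}

Cuts that are almost minimum may leave very little room for movement. Part (b) of the next lemma shows that all but $2n-1$ directions still have room, by an amount that does not depend on the rates.

\begin{lemma}
\label{lem:frame}
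Every network has (a) a $(\kappa,\sigma)$-frame for some $\sigma>0$, and (b) a $(\min\{2n-1,L\},1/L)$-frame.
\end{lemma}

\begin{proof}
(a) The vectors $\xi$ with $\sum_{e\in\partial S}c_e\xi_e=0$ for all minimum cuts $S$ form a space of dimension $L-\kappa$. Take an orthogonal basis with common norm $\sigma$. The minimum cuts satisfy \eqref{eq:frame} with equality, and the other cuts satisfy it when $\sigma$ is small.

(b) We may assume $L>2n-1$. Suppose $\xi_1,\dots,\xi_j$ have been chosen, where $0\le j<L-(2n-1)$. Let $K$ be the polytope of all $\xi\in[-1,1]^L$ that are orthogonal to them and satisfy $\sum_{e\in\partial S}c_e(1+\xi_e)\ge\delta^*$ for every cut $S$. It contains $0$.

Every vertex $\xi$ of $K$ has a coordinate equal to $\pm1$. Otherwise Lemma~\ref{lem:rank} applies to $v_e=c_e(1+\xi_e)$, and the constraints active at $\xi$ have rank at most $2n-1+j<L$.

Write $0$ as a convex combination of at most $L+1$ vertices. Let $\xi$ be the one with the largest weight $p$, so that $1/(L+1)\le p<1$. The weighted average of the other vertices is $-p\xi/(1-p)\in K$, and $p/(1-p)\ge1/L$. Hence $K$ contains the segment between $-\xi/L$ and $\xi/L$. Since $\|\xi\|\ge1$, we can take $\xi_{j+1}=\xi/(L\|\xi\|)$.
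\end{proof}

\subsection{The General Algorithm}

Fix a $(k,\sigma)$-frame with $d=L-k\ge1$. By \eqref{eq:frame} and Theorem~\ref{thm:edmonds}, for each $i$ and each sign there is a mix $\mathcal M_i^\pm$ with load $c_e(1\pm\xi_{i,e})/\delta^*$ on link $e$. A job whose route is drawn from $\mathcal M_i^\pm$ has \textit{type} $(i,\pm)$. We also allow \textit{dummy jobs}. They belong to no round and send a blank at every step.

Let $N_i^\pm$ be the number of jobs of type $(i,\pm)$ in the network, dummies included. The aggregator knows these numbers, since it starts every job and receives its last step. Given parameters $\omega\in(0,1]$ and $B>0$, put
\[
\mu=\frac{\lambda\cosh\omega}{2d},\qquad
\rho=\frac{\lambda\cosh\omega}{\delta^*},\qquad
J_i=N_i^+-N_i^--\frac{\rho B}{d}\,\xi_i\cdot\one,
\]
and define the rates
\[
g_i^\pm=\mu\,\frac{\cosh(\omega J_i)}{\cosh(\omega(J_i\pm1))},\qquad
\Lambda=\sum_{i=1}^d(g_i^++g_i^-).
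\]
These rates push each $J_i$ gently towards zero. The constant term in $J_i$ acts as a safety stock of size $B$ at each link.

We have $\cosh(\omega(J+1))+\cosh(\omega(J-1))=2\cosh(\omega J)\cosh\omega$. Since $1/x+1/y\ge4/(x+y)$ for positive $x,y$, it follows that $g_i^++g_i^-\ge\lambda/d$. Thus $\Lambda\ge\lambda$ in every state. Also $g_i^\pm\le\mu e^\omega$.

\begin{algorithm}[H]
\SetAlgoLined
\KwIn{The mixes $\mathcal M_i^\pm$, the parameters $\omega$ and $B$, and the current counts $N_i^\pm$.}
\KwSty{Step 1:} Start a job for each new round. In addition, start dummy jobs at rate $\Lambda-\lambda$.\\
\KwSty{Step 2:} Give each new job the type $(i,\pm)$ with probability $g_i^\pm/\Lambda$, and draw its route from $\mathcal M_i^\pm$.\\
\KwSty{Step 3:} At each link, serve the jobs in their order of arrival there.
\caption{Balanced tree loading.}
\label{alg:delay}
\end{algorithm}

\begin{theorem}
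\label{thm:frame}
Let $0<\eta\le1/10$ and $\epsilon=1-\lambda/\delta^*$, and suppose $0<\epsilon\le\sigma^2\eta^6/(16L^6)$. With $\omega=\eta\sqrt\epsilon$ and $B=\eta/(L\epsilon)$, Algorithm~\ref{alg:delay} is stable and
\[
D\le(1+8\eta)\,\frac{k}{\delta^*-\lambda}.
\]
\end{theorem}

The proof draws on several known tools. Arrival rates given by ratios of a function of the populations preserve product form \cite[Section 3.5]{Kelly}. This is the basis of insensitive load balancing with blocking \cite{BJP}. In our algorithm the inequality $\Lambda\ge\lambda$ means that no round is blocked. The integral representation in Stage 2 is of the kind used by McKenna and Mitra \cite{MM}. The contraction argument in Stage 4 is familiar from log-concave sampling \cite{KV}. What we add is the choice of feedback, based on a frame, that confines the $L$-dimensional stationary law to a thin neighborhood of a $k$-dimensional plane.

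\begin{proof}
Put $\gamma=1-\rho$. Since $1\le\cosh\omega\le1+\omega^2$,
\begin{equation}
\label{eq:gamma}
0<\epsilon-\omega^2\le\gamma\le\epsilon,\qquad \tfrac12\le\rho<1 .
\end{equation}

\noindent\textit{Stage 1: the invariant measure.}
The \textit{class} $j$ of a job records its type, its route, and its position on the route. Let $e(j)$ be the link at that position. Let $\nu_j$ be $\mu$ times the probability of the route in its mix. The loads of the mixes give
\begin{equation}
\label{eq:loads}
\sum_{j\text{ of type }(i,\pm),\ e(j)=e}\frac{\nu_j}{c_e}=\frac{\rho}{2d}(1\pm\xi_{i,e}).
\end{equation}
A state $s$ lists, in order, the classes of the jobs at each link. Define
\[
\Psi(s)=\prod_{i=1}^d\frac1{\cosh(\omega J_i)},\qquad
\pi(s)=\Psi(s)\prod_{\text{jobs in }s}\frac{\nu_j}{c_{e(j)}}.
\]
Jobs of type $(i,\pm)$ start at total rate $g_i^\pm$. So a job of initial class $j$ starts at rate $\nu_j\Psi(s+j)/\Psi(s)$, where $s+j$ is the state with that job added. Moving a job along its route does not change $\Psi$.

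There are two kinds of transitions into $s$.
\begin{itemize}
\item The last job at a nonempty link $e$ has just joined it, either from outside or from the head of the previous link on its route. In both cases, the weight of the earlier state times the transition rate is $\pi(s)c_e$.
\item A job has just left from the head of the last link on its route. If $j$ is the initial class of that type and route, the weight times the rate is $\pi(s)\nu_j\Psi(s+j)/\Psi(s)$.
\end{itemize}
Summing over nonempty links and initial classes gives $\pi(s)$ times the total rate out of $s$. So $\pi$ is invariant.

\medskip
\noindent\textit{Stage 2: an integral representation.}
Let $m_j$ be the number of jobs of class $j$, and $Q_e$ the number at link $e$. Sum $\pi$ over the orders within the queues, and use $Q!=\int_0^\infty x^Qe^{-x}dx$. The weight of $(m_j)$ becomes
\begin{equation}
\label{eq:joint}
\int_{\mathbb R_+^L}\Psi\,e^{-\gamma|q|}\prod_j e^{-z_j}\frac{z_j^{m_j}}{m_j!}\,dq,
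\qquad z_j=\frac{\nu_j\,q_{e(j)}}{c_{e(j)}},
\end{equation}
because $\sum_jz_j=\rho|q|$ by \eqref{eq:loads}. As $\Psi\le1$, the total weight is at most $\gamma^{-L}$. The transition rates are bounded, $\pi$ is positive, and the empty state can be reached from every state. Hence the chain is irreducible and positive recurrent.

Normalize the integrand of \eqref{eq:joint} to a joint law of $(m_j)$ and $q$. Given $(m_j)$, the coordinate $q_e$ is a Gamma variable with mean $Q_e+1$. Therefore, in steady state,
\begin{equation}
\label{eq:Xq}
\E X\le\E\sum_eQ_e\le\E|q|.
\end{equation}
The density of $q$ is proportional to $e^{-\gamma|q|}F(q)$, where $F(q)$ is the mean of $\Psi$ when the $m_j$ are independent Poisson variables with means $z_j$.

\medskip
\noindent\textit{Stage 3: an estimate of $F$.}
Under this Poisson law, \eqref{eq:loads} shows that the $N_i^\pm$ are independent Poisson variables with means $\frac{\rho}{2d}(|q|\pm\xi_i\cdot q)$. So the $J_i$ are independent, with means and variances
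\[
\bar J_i=\frac\rho d\,\xi_i\cdot(q-B\one),\qquad \operatorname{Var}J_i=\frac{\rho|q|}{d}.
\]
The function $\phi(x)=\log\cosh(\omega x)$ is convex, with $|\phi'|\le\omega$ and $\phi''\le\omega^2$. Jensen's inequality and Taylor's formula give
\[
\E e^{-\phi(J_i)}\ge\exp\left(-\phi(\bar J_i)-\tfrac12\omega^2\operatorname{Var}J_i\right).
\]
For the other direction, bound $\phi$ from below by its tangent at $\bar J_i$. The Poisson generating function and the inequality $e^x-1-x\le x^2$ for $|x|\le1$ give
\[
\E e^{-\phi(J_i)}\le e^{-\phi(\bar J_i)}\,\E e^{-\phi'(\bar J_i)(J_i-\bar J_i)}
\le\exp\left(-\phi(\bar J_i)+\omega^2\operatorname{Var}J_i\right).
\]
Let $G(q)=\sum_i\phi(\bar J_i)$. This function is convex and nonnegative, and $G(B\one)=0$. Multiplying over $i$, we obtain
\begin{equation}
\label{eq:F}
e^{-G(q)-\omega^2|q|}\le F(q)\le e^{-G(q)+\omega^2|q|}.
\end{equation}

Now return to the stationary law of $q$. Define
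\[
Z(t)=\int_{\mathbb R_+^L}e^{-t|q|-G(q)}dq,\qquad
h=\eta\epsilon,\qquad t_1=\gamma-h-\omega^2,\qquad t_2=\gamma+\omega^2 .
\]
By \eqref{eq:gamma},
\begin{equation}
\label{eq:t}
(1-1.2\eta)\epsilon\le t_1\le\epsilon,\qquad t_2-t_1=(1+2\eta)h.
\end{equation}
Jensen's inequality and \eqref{eq:F} give
\begin{equation}
\label{eq:ratio}
e^{h\E|q|}\le\E e^{h|q|}\le\frac{Z(t_1)}{Z(t_2)}.
\end{equation}

\medskip
\noindent\textit{Stage 4: reduction to $k$ dimensions.}
Let $W$ be the span of the $\xi_i$, and let $y$ be the orthogonal projection of $q-B\one$ onto $W$. Then $G$ depends only on $y$. Split $Z(t_1)=Z_{\rm in}+Z_{\rm out}$ according to whether $\|y\|\le B$ or $\|y\|>B$.

In the outer region, $\sum_i|\xi_i\cdot y|\ge\sigma\|y\|>\sigma B$. Using $\log\cosh x\ge|x|-1$, $d\le L$, $\rho\ge1/2$ and the hypothesis on $\epsilon$, we have there
\[
G\ge\frac{\omega\rho\sigma B}{d}-d\ge\frac{\eta^2\sigma}{2L^2\sqrt\epsilon}-L\ge\frac{2L}{\eta}-L=:G_0 .
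\]
The function $U(q)=t_1|q|+G(q)$ is convex, and $U(B\one)=t_1BL\le\eta$. The map $q\mapsto(q+B\one)/2$ sends the orthant into itself. Hence
\[
Z(t_1)\ge2^{-L}\int_{\mathbb R_+^L}e^{-(U(q)+\eta)/2}dq\ge2^{-L}e^{(G_0-\eta)/2}Z_{\rm out}.
\]
Since $\eta\le1/10$, this gives $Z_{\rm out}/Z(t_1)\le e^{L(5/4-1/\eta)}\le\eta^2/2$. Therefore
\begin{equation}
\label{eq:out}
Z(t_1)\le e^{\eta^2}Z_{\rm in}.
\end{equation}

In the inner region, fix $y$ and put $p=B\one+y$. The entries of $p$ lie in $[0,2B]$, which is the purpose of the safety stock. So the slice $P=(p+W^\perp)\cap\mathbb R_+^L$ is convex and contains $p$, and $G$ is constant on it. Let $\tau=t_1/t_2$. The map $q\mapsto q'=\tau q+(1-\tau)p$ sends $P$ into itself and multiplies $k$-dimensional volume by $\tau^k$. It also satisfies $t_2|q'|=t_1|q|+(t_2-t_1)|p|$. Thus
\[
\int_Pe^{-t_2|q|}\,dq\ge\tau^ke^{-2BL(t_2-t_1)}\int_Pe^{-t_1|q|}\,dq .
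\]
Multiplying by $e^{-G}$ and integrating over $\|y\|\le B$ gives
\begin{equation}
\label{eq:in}
Z_{\rm in}\le(t_2/t_1)^k\,e^{2BL(t_2-t_1)}Z(t_2).
\end{equation}

Combining \eqref{eq:ratio}, \eqref{eq:out} and \eqref{eq:in}, and using $\log(t_2/t_1)\le(t_2-t_1)/t_1$, we get
\[
h\,\E|q|\le(t_2-t_1)\left(\frac{k}{t_1}+2BL\right)+\eta^2 .
\]
By \eqref{eq:t} and $k\ge1$,
\[
\E|q|\le\frac k\epsilon\left(\frac{1+2\eta}{1-1.2\eta}+2\eta(1+2\eta)+\eta\right)\le(1+7.1\eta)\frac k\epsilon .
\]
Finally, $D\le\E|q|/\lambda$ by \eqref{eq:Xq}, and $\lambda\epsilon=(1-\epsilon)(\delta^*-\lambda)$. Since $\epsilon\le\eta^6$, we have $(1+7.1\eta)/(1-\epsilon)\le1+8\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
For (a), apply Theorem~\ref{thm:frame} to the frame of Lemma~\ref{lem:frame}(a). Let $\lambda\uparrow\delta^*$ and then $\eta\downarrow0$. The bound on $\kappa$ is Lemma~\ref{lem:rank}. For (b), apply Theorem~\ref{thm:frame} to the frame of Lemma~\ref{lem:frame}(b), for which $\sigma=1/L$. In either part, if $k=L$ we use \eqref{eq:static} instead. There are at most $2L$ mixes, each with at most $L$ trees.
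\end{proof}

\section{Discussion and Conclusions}

In the wireline model, cycles are no obstacle to attaining the min-mincut with local information. With known rates and central steering, the best worst-case delay in heavy traffic has order $n/(\delta^*-\lambda)$, however many links the network has.

Taking $\eta=1/10$ in Theorem~\ref{thm:delay}(b), and using \eqref{eq:static} at the remaining loads, gives
\[
D^*(\lambda)\le\frac{4n}{\delta^*-\lambda}+O\!\left(\frac{L^9}{\delta^*}\right)\qquad\text{for all }\lambda<\delta^*,
\]
with an absolute implied constant. We have not optimized the exponent. Some additive term is necessary: in Example 1 every round crosses a slow link, so $D^*\ge n^2/(4\delta^*)$ at every load.

Our two guarantees are met by different algorithms, and we prove no delay bound for Algorithm~\ref{alg:local}. It remains open whether one local algorithm, ignorant of the rates, can meet both. The exact worst-case constant between $n$ and $2n-1$ is also open. We have not treated the wireless model of \cite{BGS}.

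\section*{Appendix A\\Random Attachment Followed by Aggregation: Detailed Proofs}

Under Algorithm~\ref{alg:local} every link is always busy, so Step 2 is executed at each tick of its clock. Let $U_r$ be the set of sensors not yet attached in round $r$. The list of the nonempty sets $U_r$, in order of generation, is a Markov chain in its own right. We call it the \textit{attachment chain}. Both this chain and the full system empty with positive probability during a pause in arrivals. So each is irreducible on the states reachable from the empty state.

The next lemma is the theorem of Massouli\'e et al.\ \cite{MTGR}, in a version where the random choice is made at the tick. We include a proof of this version, based on their comparison of weighted set counters.

\begin{lemma}
\label{lem:attach}
If $\lambda<\delta^*$, the attachment chain is positive recurrent.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1/2)$ with $(1-2\theta)\delta^*>\lambda$, and put $\theta_i=\theta^{n+1-i}$ for $1\le i\le n+1$. For a cut $S$, let $Y_S$ be the number of rounds with $S\subseteq U_r$, and set $Y_{S+a}=0$. Writing $|S|$ for the size of $S$, define
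\[
M=\max_S\frac{Y_S}{1-\theta_{|S|}}.
\]
Suppose $M>0$, and call $S$ \textit{critical} if $Y_S\ge(1-2\theta_{|S|})M$.

Let $S$ be critical, of size $i$, and let $(u,v)\in\partial S$. The number of rounds open on $(u,v)$ with $S\subseteq U_r$ is
\[
Y_S-Y_{S+v}\ge(1-2\theta_i)M-(1-\theta_{i+1})M=(\theta_{i+1}-2\theta_i)M>0 .
\]
The number of other open rounds is at most $Y_{\{u\}}-Y_S\le2\theta_iM$. So a tick of $(u,v)$ lowers $Y_S$ by one with probability at least $1-2\theta_i/\theta_{i+1}=1-2\theta$. Hence $Y_S$ falls at rate at least $(1-2\theta)\delta^*$. Every $Y_S$ rises only at arrivals, by one each time.

Consider the function
\[
V=\sum_S\exp\left(\frac{\alpha Y_S}{1-\theta_{|S|}}\right).
\]
For small $\alpha>0$ there is $\beta>0$ such that
\[
\lambda(e^x-1)-(1-2\theta)\delta^*(1-e^{-x})\le-\beta\qquad\text{for all }x\in[\alpha,2\alpha].
\]
Each critical term of $V$ then has drift at most $-\beta$ times its value. A cut attaining $M$ is critical, and its term is $e^{\alpha M}$.

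Since $(1-2\theta_i)/(1-\theta_i)\le1-\theta^n$ for $1\le i\le n$, each other term is at most $e^{\alpha(1-\theta^n)M}$. Its drift is at most $\lambda e^{2\alpha}$ times its value. So the drift of $V$ is at most
\[
-\beta e^{\alpha M}+2^n\lambda e^{2\alpha}e^{\alpha(1-\theta^n)M},
\]
which is below $-1$ for large $M$. The list has at most $nM$ entries, so only finitely many states have $M$ below any given bound. Foster's criterion applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take a stationary version of the attachment chain on the whole time axis, together with the arrivals and clocks that drive it. Let $\pi_0>0$ be the probability that its list is empty. No pointer is set while the list is empty. So link $e$ sets pointers at a long-run rate of at most $(1-\pi_0)c_e$.

The cycles between visits to the empty state are i.i.d.\ with finite mean, so the strong law applies backwards in time. Fix $0\le s<s'\le1$. Almost surely, as $T\to\infty$, the interval $(-(1-s)T,\,-(1-s')T]$ contains
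\begin{itemize}
\item $c_e(s'-s)T+o(T)$ ticks of link $e$;
\item at most $(1-\pi_0)c_e(s'-s)T+o(T)$ ticks at which $e$ sets a pointer;
\item a moment when the list is empty, provided $T$ is large.
\end{itemize}

For $0\le j\le n$, put $s_j=(\pi_0/2)^{n-j}$ and $\tau_j=-(1-s_j)T$. Then $\tau_n=0$ and $s_j-s_{j-1}=(1-\pi_0/2)s_j>(1-\pi_0)s_j$. Hence there is an almost surely finite $T_0$ such that, for all $T\ge T_0$:
\begin{enumerate}
\item[(i)] the list is empty at some moment in $(-T,\tau_0]$;
\item[(ii)] for each link $e$ and each $1\le j\le n$, the number of ticks of $e$ in $(\tau_{j-1},\tau_j]$ exceeds by at least two the number of pointers that $e$ sets in $(-T,\tau_j]$.
\end{enumerate}
The variable $T_0$ does not depend on the movement of data.

Fix $t>0$. On the event that the list is empty at time $-t$, start the full system empty at that time, with the same arrivals, clocks and attachments. Consider a round $r$ generated at a time $-T>-t$ with $T\ge T_0$. By (i), all its pointers are set by time $\tau_0$. Give the leaves of its tree height $1$, and give every other sensor a height one more than that of its highest child.

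We claim that each sensor of height $j$ has delivered its packet of $r$ by time $\tau_j$. By induction, that packet is ready by time $\tau_{j-1}$. Let $e$ be the link along which it points. Until the packet is sent, each tick of $e$ in $(\tau_{j-1},\tau_j]$ starts a packet of a newer round. These packets are distinct, and $e$ set their pointers in $(-T,\tau_j]$. By (ii), the packet of $r$ is started and completed by time $\tau_j$. This proves the claim. Heights are at most $n$, so $r$ is finished by time $0$.

The number of unfinished rounds at time $0$ is therefore at most the number $A$ of rounds generated in $[-T_0,0]$. The variable $A$ is almost surely finite and does not depend on $t$. The event that the list is empty at time $-t$ has probability $\pi_0$, and is independent of the later arrivals, ticks and random choices. So, for the system started empty at time $0$,
\[
\mathbb P(X(t)>m)\le\frac{\mathbb P(A>m)}{\pi_0}\qquad\text{for all }t\text{ and }m.
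\]
For large $m$, the finite set of states with $X\le m$ thus has probability at least $1/2$ at all times. In an irreducible chain that is not positive recurrent, the probability of every finite set tends to zero. Hence the system is positive recurrent.
\end{proof}

\end{document}
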